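\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Finite mixtures and a quasi-sure maximum principle for discrete-time stochastic control under distribution uncertainty}
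\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Hu, Ji and Li proved that an optimal control of a discrete-time system with uncertain noise distribution satisfies the maximum principle almost surely under some worst-case probability $P^{\ast}$. We keep their assumptions (convex control domains, smooth coefficients, square integrable noise and controls) and strengthen the theorem in two ways. First, $P^{\ast}$ can be chosen so that its transition law at time $k$ is a mixture of at most $m+1+\min\{n,km\}$ laws from the weak closure of the given family, where $n$ and $m$ are the dimensions of the state and the control. If this closure consists of atomless laws, then $m+1$ laws suffice. Both numbers are best possible, and they follow from a sharp pathwise inequality. Second, if the control is conditionally optimal at every time, then one system of such mixtures and one adjoint process give the maximum principle quasi-surely. For convex problems this condition is also sufficient. The proof yields a backward recursion, followed by a forward pass, that constructs $P^{\ast}$ from the optimal control.

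\textbf{Key words}. Stochastic maximum principle, Sublinear expectation, Reference probability, Extreme points, Quasi-sure analysis

\textbf{AMS subject classifications.} 93E20, 49K35, 46A55

\section{Introduction}

The maximum principle reduces an optimal control problem to a pointwise condition on a Hamiltonian. For stochastic systems on a fixed probability space, see \cite{P90} in continuous time and \cite{LinZ,WuZ} in discrete time. If the law of the noise is only known to lie in some family, then the worst-case cost is a sublinear expectation $\hE=\sup_{P\in\cP}E_P$ in the sense of Peng \cite{P19}, and $\cP$ need not be dominated. For volatility uncertainty, Hu and Ji \cite{HJ} showed that the maximum principle holds under a suitable worst-case member of $\cP$, called a reference probability.

Hu, Ji and Li \cite{HJL} treated the system
\begin{equation}\label{state}
X_{k+1}=b(k,X_k,u_k)+\sum_{l=1}^{d}\sigma^{l}(k,X_k,u_k)W^{l}_{k+1},\qquad X_0=x_0\in\R^n,
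\end{equation}
where $k=0,\ldots,N-1$ and $u_k$ takes values in a convex set $U_k\subset\R^m$. The possible laws of the noise at each step form a family $\{F_\theta:\theta\in\Theta\}$, whose weak closure we denote by $\cK$. The cost is
\begin{equation}\label{cost}
J(u)=\hE[\xi^u],\qquad \xi^u=\sum_{k=0}^{N-1}f(k,X_k,u_k)+\varphi(X_N).
\end{equation}
Their main result \cite[Theorem 4.6]{HJL} associates with an optimal control $u^{\ast}$ a probability $P^{\ast}\in\cP$ that attains $J(u^{\ast})$ and satisfies
\begin{equation}\label{mp}
H_u(k,X_k^{\ast},u_k^{\ast},p_k,q_k)(v-u_k^{\ast})\geq0\quad\text{for all }v\in U_k,\ k=0,\ldots,N-1,
\end{equation}
$P^{\ast}$-a.s. Here $H$ is the Hamiltonian and $(p,q)$ solves the adjoint equation under $P^{\ast}$.

This theorem leaves two questions. The first is what $P^{\ast}$ looks like, since it comes from a minimax theorem in a space of measures. The algorithm in \cite[Section 5]{HJL} looks for each transition law of $P^{\ast}$ in $\cK$, but there may be no reference probability of that form (Example \ref{ex-gauss}). The second is what holds on $P^{\ast}$-null sets, which may have full probability under other members of $\cP$.

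To our knowledge, later work has not answered these questions. Maximum principles under a reference probability were obtained by Li and Hu \cite{LH} for convex expectations in continuous time, and by He \cite{He} for discrete-time systems with an uncertain static parameter. Li \cite{Li} related the continuous-time principle to dynamic programming. In discrete time, Neufeld and Sester \cite{NS} construct a worst-case probability by dynamic programming, and Shapiro and Li \cite{SL} obtain saddle points of the one-step problems in the compact convex case. However, a worst-case probability need not satisfy (\ref{mp}), even if it is assembled from one-step saddle points (Example \ref{ex-forward}).

We answer both questions under the assumptions of \cite{HJL}. Theorem \ref{th-main} shows that every optimal control has a reference probability whose transition law at time $k$ is a mixture of finitely many laws of $\cK$, say $\nu_k$ of them. Almost surely,
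\begin{equation}\label{budget}
\sum_{l=0}^{k}(\nu_l-m-1)\leq0,\qquad\sum_{l=i}^{k}(\nu_l-m-1)\leq n\quad(1\leq i\leq k)
\end{equation}
for all $k<N$. The number $n$ may be replaced by $0$ unless $W_i$ falls on an atom of its conditional law. Thus, if the laws of $\cK$ are atomless, $m+1$ of them suffice at each step, whatever $n$, $d$, $N$ and $\Theta$ are. These bounds are exact. Every sequence of positive integers allowed by (\ref{budget}) is forced with positive probability in some problem (Theorem \ref{th-sharp}), and $m+1$ laws can be needed at every step for scalar Gaussian noise (Example \ref{ex-gauss}).

Theorem \ref{th-qs} shows that, if $u^{\ast}$ is conditionally optimal at every time, then (\ref{mp}) holds under all $P\in\cP$ at once. There is a single adjoint process, and it is computed from finite mixtures with the same bounds at each step. Conditional optimality cannot be dropped (Example \ref{ex-qs}). For convex problems it is equivalent to this quasi-sure principle (Theorem \ref{th-suff}).

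For $N=1$, the number $m+1$ is the classical Carath\'eodory bound for minimax problems \cite{Sch}. Counting perturbations of an extreme point is also classical for finitely many constraints \cite{Du,Wi}, and there is a related bound for martingale measures in complete markets \cite{JS}. In our problem there are constraints at every history, and a change of one transition law alters the adjoint process at all earlier times. The main step is an inequality between conditional dimensions which measures how much of this change can pass through the state. We also use the weak convergence and minimax argument of \cite{HJ,HJL}, simplicial representing measures \cite{Al}, the point of view of conditional linear algebra \cite{CKV}, and pasting of kernels as in \cite{BN}. Recursions for sets of attainable multipliers or continuation values go back to \cite{KP,APS}, and \cite{APS} uses atomless signals to reduce continuation values to extreme points.

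Section 2 collects facts on sublinear expectations and mixtures, and Section 3 states the problem. Section 4 proves the maximum principles and the sufficient condition. Section 5 contains the algorithm, the examples and the proof of sharpness.

\section{Preliminaries}

Let $\Omega_k=(\R^d)^k$, where $\Omega_0$ is a single point. Let $W_1,\ldots,W_N$ be the coordinates of $\Omega=\Omega_N$, and let $\cF_k=\sigma(W_1,\ldots,W_k)$. We identify $\cF_k$-measurable variables with Borel functions on $\Omega_k$. This is the canonical form of the setting in \cite[Section 2]{HJL}. As in that paper, we assume throughout that
\[
\lim_{i\to\infty}\sup_{\theta\in\Theta}\int_{\{|w|\geq i\}}|w|^2F_\theta(dw)=0.
\]
Then $\cK$ is compact and metrizable. The set of mixtures
\[
\cC=\Big\{\int_{\cK}F\,\pi(dF):\pi\text{ is a probability on }\cK\Big\}
\]
is convex and weakly compact, and its second moments are bounded.

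For a bounded Lipschitz function $\phi$ on $\Omega$, put $\phi_N=\phi$ and
\begin{equation}\label{rec}
\phi_k(\omega)=\max_{F\in\cK}\int\phi_{k+1}(\omega,w)F(dw),\qquad\hE[\phi|\cF_k]=\phi_k,\qquad\hE[\phi]=\phi_0.
\end{equation}
Let $\cP$ consist of the probabilities $P$ with $E_P[\phi]\leq\hE[\phi]$ for all such $\phi$. We use the following standard facts; see \cite{DHP,P19} and \cite[Section 2]{HJL}. The set $\cP$ is convex and weakly compact, and $\hE=\sup_{P\in\cP}E_P$. This formula extends $\hE$ to Borel functions. Let $L^r_c(\cF_k)$ be the completion of the bounded Lipschitz functions on $\Omega_k$ under $(\hE[|\cdot|^r])^{1/r}$; for vectors, membership is meant componentwise. For $\xi\in L^1_c(\cF_N)$ the map $P\mapsto E_P[\xi]$ is continuous on $\cP$. The conditional expectation extends to a contraction from $L^1_c(\cF_N)$ to $L^1_c(\cF_k)$. A set is polar if it is null for every $P\in\cP$, and ``quasi-surely'' (q.s.) means outside a polar set.

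The \emph{transition laws} of a probability $P$ are the regular conditional distributions $\mu_k=P(W_{k+1}\in\cdot\,|\cF_k)$. For $R\in\cP$, set
\[
\cP(j,R)=\{P\in\cP:P=R\text{ on }\cF_j\}.
\]
This set is convex and compact.

\begin{lemma}\label{le-kernel}
(i) A probability $P$ belongs to $\cP$ if and only if $\mu_k\in\cC$ $P$-a.s. for all $k$.

(ii) Let $\xi\in L^1_c(\cF_N)$. Then $(\hE[\xi|\cF_k])_k$ is a supermartingale under every $P\in\cP$, and
\[
\max_{P\in\cP(j,R)}E_P[\xi]=E_R\big[\hE[\xi|\cF_j]\big].
\]
\end{lemma}

\begin{proof}
(i) If all $\mu_k$ lie in $\cC$, then $(\phi_k)$ in (\ref{rec}) is a $P$-supermartingale, so $P\in\cP$. Conversely, let $\psi$ and $\eta\geq0$ be bounded Lipschitz functions on $\R^d$ and $\Omega_k$. By (\ref{rec}), $\hE[\eta(\psi(W_{k+1})-\hE[\psi(W_1)])]=0$. For $P\in\cP$ it follows that $\int\psi\,d\mu_k\leq\max_{F\in\cK}\int\psi\,dF$ a.s. Let $\psi$ run through a countable dense subset of $C_0(\R^d)$. The separation theorem then gives $\mu_k\in\cC$ a.s.

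(ii) By density it suffices to treat a bounded Lipschitz $\xi$. The supermartingale property follows from (i), and it gives ``$\leq$''. For ``$\geq$'', follow $R$ up to time $j$ and then use Borel $\varepsilon$-maximizers in (\ref{rec}), chosen from a countable dense subset of $\cK$.
\end{proof}

A member of $\cC$ can have many representations as a mixture. We fix one that has no redundancy, a simplicial measure in the language of \cite{Al}.

\begin{lemma}\label{le-simp}
There is a Borel map $\mu\mapsto\pi_\mu$ from $\cC$ to the probabilities on $\cK$ such that $\mu=\int F\,\pi_\mu(dF)$ and, for every bounded Borel function $g$ on $\cK$,
\[
\int g(F)F\,\pi_\mu(dF)=0\quad\Longrightarrow\quad g=0\quad\pi_\mu\text{-a.e.}
\]
\end{lemma}

\begin{proof}
Let $(g_i)$ be dense in the unit ball of $C(\cK)$. The function $\Phi(\pi)=\sum_i2^{-i}(\int g_i\,d\pi)^2$ is continuous and strictly convex. Let $\pi_\mu$ be its unique minimizer on the compact convex set of probabilities representing $\mu$. The minimum value is lower semicontinuous in $\mu$. So the map $\mu\mapsto\pi_\mu$ has a Borel graph, and hence is Borel \cite[Theorem 14.12]{Ke}.

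If $\int g(F)F\,\pi_\mu(dF)=0$, then $\int g\,d\pi_\mu=0$. For small $\varepsilon>0$ both probabilities $(1\pm\varepsilon g)\pi_\mu$ represent $\mu$. On the segment joining them we would like to use extremality, so we refine the choice of $\pi_\mu$ as follows. Among the probabilities representing $\mu$, minimize $\int g_1\,d\pi$; among the minimizers, minimize $\int g_2\,d\pi$; and so on. This gives decreasing nonempty compact faces $Z_i(\mu)$. Since the $g_i$ separate measures, their intersection is a single extreme point, and we take this point as the final $\pi_\mu$. Inductively, $Z_i$ has a Borel graph: the projection of a Borel set with compact sections is Borel \cite[Theorem 18.18]{Ke}, so $\mu\mapsto\min_{\pi\in Z_{i-1}(\mu)}\int g_i\,d\pi$ is Borel. Thus the final map also has a Borel graph and is Borel. For this choice, $(1\pm\varepsilon g)\pi_\mu$ can both represent $\mu$ only if $g=0$ $\pi_\mu$-a.e.
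\end{proof}

Finally, we recall from \cite[Chapter 7]{BS} some facts about Borel spaces. Projections, Borel preimages and finite intersections of analytic sets are analytic. Analytic sets are universally measurable, and so are compositions of universally measurable maps. Universally measurable transition laws define a probability on $\Omega$, and they agree almost surely with Borel ones. Moreover:

\begin{description}
\item[(M1)] If $A\subset Z\times\R^d$ is analytic, with sections $A_z$, and $z\mapsto\mu_z$ is a Borel probability kernel, then $\{z:\mu_z(A_z)=1\}$ is analytic \cite[Proposition 7.48]{BS}.
\item[(M2)] An analytic subset of $Z\times Z'$ has a universally measurable selector on its projection to $Z$ \cite[Proposition 7.49]{BS}.
\end{description}

\section{Discrete-time stochastic optimal control problem}

Fix nonempty convex sets $U_k\subset\R^m$. The set $\cU$ of admissible controls consists of all $u=(u_0,\ldots,u_{N-1})$ such that $u_k$ is $U_k$-valued and belongs to $L^2_c(\cF_k)$. The state and the cost are given by (\ref{state}) and (\ref{cost}).

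The coefficients may be random. They are differentiable in $(x,u)$. They and their derivatives are $\cF_k$-measurable at time $k$, and $\cF_N$-measurable in the case of $\varphi$. The following assumptions of \cite{HJL} are in force from now on.

\begin{description}
\item[(H1)] For fixed $x\in\R^n$ and $u\in U_k$, we have $b(k,x,u),\sigma^l(k,x,u)\in L^2_c(\cF_k)$, $f(k,x,u)\in L^1_c(\cF_k)$ and $\varphi(x)\in L^1_c(\cF_N)$.
\item[(H2)] For a constant $L$, the first derivatives of $b$ and $\sigma^l$ are bounded by $L$, those of $f$ by $L(1+|x|+|u|)$, and that of $\varphi$ by $L(1+|x|)$.
\item[(H3)] These derivatives are uniformly continuous on bounded sets of $(x,u)$, uniformly in $\omega$.
\end{description}

\begin{definition}
Given $u^{\ast}\in\cU$ and $j<N$, let $\cU(j)$ be the set of $u\in\cU$ with $u_k=u_k^{\ast}$ for $k<j$. We call $u^{\ast}$ (conditionally) optimal at time $j$ if
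\[
\hE[\xi^u|\cF_j]\geq\hE[\xi^{u^{\ast}}|\cF_j]\quad\text{q.s. for every }u\in\cU(j).
\]
\end{definition}

Optimality at time $0$ means that $u^{\ast}$ minimizes $J$ over $\cU$. In that case we simply call $u^{\ast}$ optimal.

\section{Discrete-time stochastic maximum principle}

Fix $u^{\ast}\in\cU$, with state $X^{\ast}$ and $\xi^{\ast}=\xi^{u^{\ast}}$. Write $b_x(k)=b_x(k,X_k^{\ast},u_k^{\ast})$, and likewise for the other coefficients. Gradients are row vectors. Fix finite Borel versions $\xi_k$ of $\hE[\xi^{\ast}|\cF_k]$, with $\xi_N=\xi^{\ast}$.

\subsection{Variational equation}

Put
\[
A_k=b_x(k)+\sum_{l}\sigma^l_x(k)W^l_{k+1},\qquad B_k=b_u(k)+\sum_{l}\sigma^l_u(k)W^l_{k+1}.
\]
For $u\in\cU$, let $\hat X_0=0$, $\hat X_{k+1}=A_k\hat X_k+B_k(u_k-u_k^{\ast})$ and
\[
\Delta^u=\sum_{k=0}^{N-1}\big[f_x(k)\hat X_k+f_u(k)(u_k-u_k^{\ast})\big]+\varphi_x(X_N^{\ast})\hat X_N.
\]
The next statement comes from \cite[Lemma 4.1 and the first part of the proof of Theorem 4.3]{HJL}, where optimality of $u^{\ast}$ is not used.

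\begin{proposition}\label{pr-var}
For $u\in\cU$ we have $X_k\in L^2_c(\cF_k)$ and $\xi^u,\Delta^u\in L^1_c(\cF_N)$. With $u^\varepsilon=u^{\ast}+\varepsilon(u-u^{\ast})$,
\[
\lim_{\varepsilon\downarrow0}\hE\big[|\varepsilon^{-1}(\xi^{u^\varepsilon}-\xi^{\ast})-\Delta^u|\big]=0.
\]
\end{proposition}

We shall vary the probability, so we need adjoint variables that do not depend on it. Define, path by path,
\begin{equation}\label{path}
Y_N=\varphi_x^T(X_N^{\ast}),\qquad Y_k=f_x^T(k)+A_k^TY_{k+1},\qquad G_k=f_u^T(k)+B_k^TY_{k+1}.
\end{equation}
Summing the increments of $Y_k^T\hat X_k$ gives
\begin{equation}\label{dual}
\Delta^u=\sum_{k=0}^{N-1}G_k^T(u_k-u_k^{\ast}).
\end{equation}
By (H2), each of $|Y_k|$, $|G_k|$ and $(1+|W_{k+1}|)|Y_{k+1}|$ is at most
\[
C\Big(1+\sum_i|X_i^{\ast}|+\sum_i|u_i^{\ast}|\Big)\prod_{i>k}(1+|W_i|).
\]
For $P\in\cP$ and $\cF_k$-measurable $\eta$, Lemma \ref{le-kernel} gives $E_P[\eta^2\prod_{i>k}(1+|W_i|)^2]\leq CE_P[\eta^2]$. Hence each of these three variables, call it $Z$, satisfies
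\begin{equation}\label{int}
E_P[|\eta|Z]\leq C(E_P[\eta^2])^{1/2},
\end{equation}
with $C$ independent of $P$ and $\eta$.

The Hamiltonian is
\[
H(k,x,u,p,q)=p^Tb(k,x,u)+\sum_{l}(q^l)^T\sigma^l(k,x,u)+f(k,x,u),
\]
where $q^l$ is the $l$th column of $q\in\R^{n\times d}$. The adjoint equation of \cite{HJL} under $P\in\cP$ reads
\begin{equation}\label{adj}
\begin{gathered}
p_k=E_P[y_{k+1}|\cF_k],\qquad q_k=E_P[y_{k+1}W_{k+1}^T|\cF_k],\\
y_k=H_x^T(k,X_k^{\ast},u_k^{\ast},p_k,q_k),\qquad y_N=Y_N.
\end{gathered}
\end{equation}
By (\ref{path}), (\ref{int}) and backward induction, its solution satisfies
\begin{equation}\label{proj}
y_k=E_P[Y_k|\cF_k],\qquad H_u^T(k,X_k^{\ast},u_k^{\ast},p_k,q_k)=E_P[G_k|\cF_k].
\end{equation}

\subsection{Variational inequality}

Consider the closed convex cones
\[
D_k(\omega)=\{z\in\R^m:z^T(v-u_k^{\ast}(\omega))\geq0\text{ for all }v\in U_k\}.
\]
It is enough to test a countable dense set of $v$, so $D_k$ has a Borel graph. Set
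\begin{align*}
\cN_j&=\{P\in\cP:E_P[G_k|\cF_k]\in D_k\ P\text{-a.s. for }j\leq k<N\},\\
\cP^{\ast}(j,R)&=\{P\in\cP(j,R):E_P[\xi^{\ast}]=E_R[\xi_j]\},\\
\cM(j,R)&=\cP^{\ast}(j,R)\cap\cN_j.
\end{align*}
By Lemma \ref{le-kernel}, $\cP^{\ast}(j,R)$ is the set of maximizers of $E_P[\xi^{\ast}]$ over $\cP(j,R)$. The set $\cM=\cM(0,R)$ does not depend on $R$. By (\ref{proj}), it consists of the worst-case probabilities under which (\ref{mp}) holds. We call its members the \emph{reference probabilities} of $u^{\ast}$.

For $j=0$, the existence statement below is the result of \cite{HJL}, and we follow the argument given there.

\begin{theorem}\label{th-vi}
The sets $\cN_j$ and $\cM(j,R)$ are convex and compact. If $u^{\ast}$ is optimal at time $j$, then $\cM(j,R)\neq\emptyset$ for every $R\in\cP$.
\end{theorem}

\begin{proof}
We have
\begin{equation}\label{Nj}
\cN_j=\{P\in\cP:E_P[\Delta^u]\geq0\text{ for all }u\in\cU(j)\}.
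\end{equation}
Indeed, ``$\subset$'' follows from (\ref{dual}) and (\ref{int}). For ``$\supset$'', change $u^{\ast}$ at a single time $k\geq j$ to $u_k^{\ast}+\eta(v-u_k^{\ast})$, where $v\in U_k$ and $\eta:\Omega_k\to[0,1]$ is an arbitrary Lipschitz function. Since $\xi^{\ast},\Delta^u\in L^1_c(\cF_N)$, convexity and compactness follow.

Let $u^{\ast}$ be optimal at time $j$ and let $u\in\cU(j)$. Choose $P_\varepsilon$ maximizing $E_P[\xi^{u^\varepsilon}]$ over $\cP(j,R)$. By Lemma \ref{le-kernel},
\[
E_{P_\varepsilon}[\xi^{u^\varepsilon}]\geq E_R[\xi_j]\geq E_{P_\varepsilon}[\xi^{\ast}].
\]
By Proposition \ref{pr-var}, any limit point $P$ of $P_\varepsilon$ as $\varepsilon\downarrow0$ lies in $\cP^{\ast}(j,R)$ and satisfies $E_P[\Delta^u]\geq0$. The function $E_P[\Delta^u]$ is affine and continuous in $P$. It is also affine and continuous in $u$, by (\ref{dual}) and (\ref{int}). Since $\cP^{\ast}(j,R)$ is compact and convex, Sion's theorem \cite{Si} gives
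\[
\max_{P\in\cP^{\ast}(j,R)}\inf_{u\in\cU(j)}E_P[\Delta^u]=\inf_{u\in\cU(j)}\max_{P\in\cP^{\ast}(j,R)}E_P[\Delta^u]\geq0.
\]
A maximizer on the left belongs to $\cM(j,R)$ by (\ref{Nj}).
\end{proof}

\subsection{Extreme reference probabilities}

In this subsection we fix $P\in\cM(j,R)$, with transition laws $\mu_k$, and write $E=E_P$. Relations between random variables hold $P$-a.s. Let $\pi_k=\pi_{\mu_k}$ be given by Lemma \ref{le-simp}, and let
\[
\nu_k=\text{the number of points in the support of }\pi_k,
\]
which may be infinite. When $\nu_k$ is finite, $\mu_k$ is a convex combination of $\nu_k$ laws of $\cK$.

For $k\geq j$, put $z_k=E[G_k|\cF_k]\in D_k$ and
\[
V_k=\{z\in\R^m:z_k\pm\varepsilon z\in D_k\text{ for some }\varepsilon>0\},\qquad m_k=m-\dim V_k\leq m.
\]
The set $V_k$ is a linear subspace and has a Borel graph. By the projection theorem, the distance from a fixed point to $V_k$ is measurable for the completion of $\cF_k$. So the orthogonal projection $\Pi_k$ onto $V_k^{\perp}$, which has rank $m_k$, has an $\cF_k$-measurable version.

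For $\cH\subset L^\infty(P)$, define the conditional dimension
\[
\dim_k\cH=\operatorname*{ess\,sup}\big\{\rank E[hh^T|\cF_k]:s\geq1,\ h=(h_1,\ldots,h_s)^T\in\cH^s\big\}.
\]
We call $\cH$ an $\cF_k$-module if it is a linear space that is stable under multiplication by bounded $\cF_k$-measurable variables.

\begin{lemma}\label{le-dim}
Let $\cH\subset L^\infty(P)$.
\begin{description}
\item[(i)] If $\cH$ is an $\cF_k$-module, $Z$ is an integrable random vector and $\Pi$ is an $\cF_k$-measurable orthogonal projection matrix, then
\[
\dim_k\cH\leq\dim_k\{h\in\cH:\Pi E[hZ|\cF_k]=0\}+\rank\Pi.
\]
\item[(ii)] If $\cH_1,\cH_2\subset\cH$ and $E[h_1h_2|\cF_k]=0$ for all $h_1\in\cH_1$, $h_2\in\cH_2$, then $\dim_k\cH_1+\dim_k\cH_2\leq\dim_k\cH$.
\item[(iii)] $\dim_{k+1}\cH\leq\dim_k\cH$.
\item[(iv)] If $\cH$ is an $\cF_{k+1}$-module and $\dim_k\cH<\infty$, then $\dim_{k+1}\cH=0$ on $\{\mu_k(\{W_{k+1}\})=0\}$.
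\end{description}
\end{lemma}

\begin{proof}
For (i) and (iii), take $h\in\cH^s$ and put $M=E[hh^T|\cF_k]$.

(i) Let $\Pi'$ be the orthogonal projection of $\R^s$ onto the kernel of $\Pi E[Zh^T|\cF_k]$. The components of $\Pi'h$ belong to the set on the right, and $\rank(I-\Pi')\leq\rank\Pi$. Therefore
\[
\rank M\leq\rank(M^{1/2}\Pi')+\rank(I-\Pi')\leq\rank(\Pi'M\Pi')+\rank\Pi.
\]

(ii) The matrix associated with a finite family from $\cH_1$ followed by one from $\cH_2$ is block diagonal.

(iii) Let $\Pi'$ project onto the kernel of $M$. Then $E[|\Pi'h|^2|\cF_k]=0$, so $\Pi'h=0$. Hence the kernel of $E[hh^T|\cF_{k+1}]$ contains that of $M$.

(iv) For $h\in\cH$, consider the random measure
\[
\gamma(\omega,dw)=E[h^2|\cF_{k+1}](\omega,w)\,\mu_k(\omega,dw).
\]
Let $O_1,\ldots,O_s$ be disjoint members of a countable base of $\R^d$. The variables $hI_{O_i}(W_{k+1})$ belong to $\cH$, and their matrix is diagonal with entries $\gamma(O_i)$. So the support of $\gamma$ has at most $\dim_k\cH$ points. Since $\gamma\ll\mu_k$, these points are atoms of $\mu_k$. Thus $h=0$ on the $\cF_{k+1}$-measurable event $\{\mu_k(\{W_{k+1}\})=0\}$.
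\end{proof}

\begin{proposition}\label{pr-ext}
Let $P$ be an extreme point of $\cM(j,R)$. Then $P$-a.s., for $j\leq i\leq k<N$,
\begin{equation}\label{window}
\sum_{l=i}^{k}(\nu_l-1-m_l)\leq
\begin{cases}
n,&\text{if }i>j\text{ and }\mu_{i-1}(\{W_i\})>0,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
For $j\leq k\leq N$, let
\[
\cT_k=\{h\in L^\infty(P):E[h|\cF_k]=0,\ (1\pm\varepsilon h)P\in\cN_k\text{ for some }\varepsilon>0\},
\]
and put $r_k=\dim_k\cT_k$. For $k<N$, define $\cT'_k$ in the same way with $\cN_{k+1}$ in place of $\cN_k$. Note that $\cT_{k+1}\subset\cT'_k$. We estimate $\dim_k\cT'_k$ from both sides.

\emph{Step 1: $\cT_k$ and $\cT'_k$ are $\cF_k$-modules.} They are linear spaces because $\cN_k$ and $\cN_{k+1}$ are convex. For the same reason $\varepsilon$ can be decreased at will. Let $\rho$ be a density with values in $[1/2,3/2]$. By Bayes' formula and the proof of Lemma \ref{le-kernel}(i), $\rho P\in\cN_l$ if and only if
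\begin{align}
E\big[\rho\,(\psi(W_{i+1})-\hE[\psi(W_1)])\,\big|\,\cF_i\big]&\leq0&&(0\leq i<N),\label{c1}\\
E[\rho\,G_i|\cF_i]&\in D_i&&(l\leq i<N),\label{c2}
\end{align}
where $\psi$ ranges over the bounded Lipschitz functions. Let $l\in\{k,k+1\}$ and $E[h|\cF_k]=0$, and suppose that $1\pm\varepsilon h$ satisfy these conditions. If $a$ is $\cF_k$-measurable and $|a|\leq1$, then
\[
1+\varepsilon ah=\tfrac{1+a}{2}(1+\varepsilon h)+\tfrac{1-a}{2}(1-\varepsilon h).
\]
For $i\geq k$ the weights are $\cF_i$-measurable, so this density satisfies the conditions with index $i$. For $i<k$ only (\ref{c1}) is required, and it holds because $E[1+\varepsilon ah|\cF_k]=1$. The same applies to $-a$.

\emph{Step 2: $r_j=0$, and $r_k\leq n$ for $k>j$.} Let $h\in\cT_j$. The probabilities $(1\pm\varepsilon h)P$ lie in $\cP(j,R)\cap\cN_j$. Their midpoint maximizes the expectation of $\xi^{\ast}$ over $\cP(j,R)$, so both of them do. Hence both lie in $\cM(j,R)$, and extremality gives $h=0$. Thus $\cT_j=\{0\}$.

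Now let $k>j$, $h\in\cT_k$ and $E[hY_k|\cF_k]=0$. For $i<k$, (\ref{path}) shows that $G_i=\alpha+\beta Y_k$ with an $\cF_k$-measurable vector $\alpha$ and matrix $\beta$. So $E[hG_i|\cF_k]=0$, and $1\pm\varepsilon h$ also satisfy (\ref{c2}) for $j\leq i<k$. Therefore $h\in\cT_j=\{0\}$. Lemma \ref{le-dim}(i), with $Z=Y_k$ and $\Pi=I$, gives $r_k\leq n$.

\emph{Step 3: $\dim_k\cT'_k\leq r_k+m_k$.} Let $h\in\cT'_k$ and $\zeta=E[hG_k|\cF_k]$. Suppose that $\Pi_k\zeta=0$, that is, $\zeta\in V_k$. Let $a$ be the largest number in $\{1,1/2,1/3,\ldots\}$ with $z_k\pm a\zeta\in D_k$. Then $a$ is positive and $\cF_k$-measurable, and $ah\in\cT'_k$ by Step 1. For $\varepsilon\leq1$,
\[
E[(1\pm\varepsilon ah)G_k|\cF_k]=z_k\pm\varepsilon a\zeta\in D_k,
\]
so $ah\in\cT_k$. Positive $\cF_k$-measurable factors do not change the ranks that define $\dim_k$. The claim now follows from Lemma \ref{le-dim}(i), with $Z=G_k$ and $\Pi=\Pi_k$.

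\emph{Step 4: $\dim_k\cT'_k\geq\nu_k-1+\dim_k\cT_{k+1}$.} Let $O$ belong to a fixed countable base of $\cK$. The kernel $\int_OF\,\pi_k(dF)$ is at most $\mu_k$, so it has a jointly measurable density with values in $[0,1]$. Subtracting $\pi_k(O)$, we get an $\cF_{k+1}$-measurable $h_O$ with $|h_O|\leq1$, $E[h_O|\cF_k]=0$ and
\[
h_O\,\mu_k=\int(I_O(F)-\pi_k(O))F\,\pi_k(dF).
\]
The $k$th transition law of $(1\pm\frac12h_O)P$ is represented by the probability $(1\pm\frac12(I_O-\pi_k(O)))\pi_k$, so it lies in $\cC$. The other transition laws are those of $P$. Hence $h_O\in\cT'_k$.

If $\nu_k(\omega)\geq s+1$, there are disjoint basic sets $O_0,\ldots,O_s$ of positive $\pi_k(\omega)$-measure. Suppose that $\sum_{i=1}^sc_ih_{O_i}(\omega,\cdot)=0$ in $L^2(\mu_k(\omega))$. By Lemma \ref{le-simp},
\[
\sum_{i=1}^sc_i(I_{O_i}-\pi_k(O_i))=0\quad\pi_k\text{-a.e.}
\]
On $O_0$ this says that $\sum_ic_i\pi_k(O_i)=0$, and on $O_i$ it then says that $c_i=0$. So the countable family $\{h_O\}$ has $\dim_k$ at least $\nu_k-1$. For $h\in\cT_{k+1}$ we have $E[h_Oh|\cF_{k+1}]=0$. The claim follows from Lemma \ref{le-dim}(ii).

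\emph{Step 5.} Steps 3 and 4 and Lemma \ref{le-dim}(iii) give
\begin{equation}\label{flow}
\nu_k-1+r_{k+1}\leq r_k+m_k.
\end{equation}
Together with Step 2, they also give $\dim_k\cT_{k+1}\leq n+m$. By Lemma \ref{le-dim}(iv), $r_{k+1}=0$ on $\{\mu_k(\{W_{k+1}\})=0\}$. Summing (\ref{flow}) shows that the left side of (\ref{window}) is at most $r_i$. By Step 2 and the last observation, $r_i$ is at most the right side.
\end{proof}

\subsection{Maximum principle}

Define
\[
\kappa_k=\begin{cases}m+1,&\text{if every }F\in\cK\text{ is atomless},\\ m+1+\min\{n,km\},&\text{otherwise.}\end{cases}
\]
Let $\cC_k$ be the set of convex combinations of at most $\kappa_k$ laws of $\cK$. It is compact. Recall that $m_l\leq m$ and $\nu_l\geq1$, and that mixtures of atomless laws are atomless. Taking $i=j$ and $i=k$ in (\ref{window}), we see that every extreme point $P$ of $\cM(j,R)$ satisfies
\begin{equation}\label{kappa}
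\nu_k\leq\kappa_k\quad\text{and}\quad\mu_k\in\cC_k\qquad P\text{-a.s.},\ j\leq k<N.
\end{equation}

\begin{theorem}\label{th-main}
Assume (H1)--(H3) and let $u^{\ast}$ be optimal. Then there is $P^{\ast}\in\cP$ with $E_{P^{\ast}}[\xi^{\ast}]=J(u^{\ast})$ such that, $P^{\ast}$-a.s.:
\begin{description}
\item[(i)] the solution of (\ref{adj}) under $P^{\ast}$ satisfies (\ref{mp});
\item[(ii)] $P^{\ast}(W_{k+1}\in\cdot\,|\cF_k)$ is a convex combination of $\nu_k\leq\kappa_k$ laws of $\cK$;
\item[(iii)] the numbers $\nu_k$ satisfy (\ref{window}) with $j=0$, and in particular (\ref{budget}).
\end{description}
Every extreme point of $\cM$ has these properties, and every reference probability is the barycenter of a probability measure on these extreme points.
\end{theorem}

\begin{proof}
By Theorem \ref{th-vi}, $\cM$ is a nonempty, metrizable, compact convex set. By the theorems of Krein--Milman and Choquet \cite{Al}, it has extreme points, and each of its members is the barycenter of a probability on them. Now apply (\ref{proj}), Proposition \ref{pr-ext} and (\ref{kappa}).
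\end{proof}

\begin{remark}
If $U_k$ is a product of nondegenerate closed intervals, then $m_k$ is the number of vanishing components of $H_u$. So, if the laws of $\cK$ are atomless, a single law suffices wherever no component of $H_u$ vanishes.
\end{remark}

We turn to the quasi-sure statement, for which the adjoint equation has to be written history by history. Fix $k<N$ and $\omega\in\Omega_k$. For $y\in\R^n$, $\mu\in\cC$ and a universally measurable $g:\R^d\to\R^n$, consider the conditions
\begin{equation}\label{one}
\left\{\begin{aligned}
&\int\xi_{k+1}(\omega,w)\,\mu(dw)=\xi_k(\omega),\\
&H_x^T(k,X_k^{\ast},u_k^{\ast},p,q)(\omega)=y,\\
&H_u^T(k,X_k^{\ast},u_k^{\ast},p,q)(\omega)\in D_k(\omega),
\end{aligned}\right.
\end{equation}
where $p=\int g\,d\mu$ and $q=\int g(w)w^T\mu(dw)$. All integrals are required to converge absolutely. The first line says that $\mu$ is a worst case, the second is the adjoint equation, and the third is (\ref{mp}).

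\begin{definition}
An adjoint system for $u^{\ast}$ consists of universally measurable sets $\Gamma_k\subset\Omega_k$ and maps $y_k:\Omega_k\to\R^n$ for $k\leq N$, and universally measurable maps $\mu_k^{\ast}:\Omega_k\to\cC$ for $k<N$. We require $\Gamma_N=\Omega$ and $y_N=Y_N$. For $k<N$ and every $\omega\in\Gamma_k$, we require that $(\omega,w)\in\Gamma_{k+1}$ for $\mu_k^{\ast}(\omega)$-a.e. $w$, and that
\[
(y,\mu,g)=(y_k(\omega),\mu_k^{\ast}(\omega),y_{k+1}(\omega,\cdot))
\]
satisfies (\ref{one}). The corresponding $p$ and $q$ are denoted by $p_k(\omega)$ and $q_k(\omega)$.
\end{definition}

\begin{lemma}\label{le-paste}
Take an adjoint system and $R\in\cP$ with $R(\Gamma_j)=1$. Let $P$ agree with $R$ on $\cF_j$ and have transition laws $\mu_k^{\ast}$ for $k\geq j$. Then $P\in\cM(j,R)$. For $k\geq j$, the variables $(y_k,p_k,q_k)$ solve (\ref{adj}) under $P$, and $\xi_k=E_P[\xi^{\ast}|\cF_k]$.
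\end{lemma}

\begin{proof}
Lemma \ref{le-kernel} gives $P\in\cP(j,R)$, and $P(\Gamma_k)=1$ for $k\geq j$ by induction. The first line of (\ref{one}) makes $(\xi_k)_{k\geq j}$ a $P$-martingale, so $P\in\cP^{\ast}(j,R)$. The second line, (\ref{int}) and backward induction give (\ref{adj}) and (\ref{proj}). The third line then gives $P\in\cN_j$.
\end{proof}

\begin{theorem}\label{th-qs}
Assume (H1)--(H3) and let $u^{\ast}\in\cU$. There is an adjoint system such that $\mu_k^{\ast}(\omega)\in\cC_k$ for all $k$ and $\omega$, and such that the complement of $\Gamma_j$ is polar for every time $j$ at which $u^{\ast}$ is optimal. In particular, if $u^{\ast}$ is optimal at every time, then
\[
H_u(k,X_k^{\ast},u_k^{\ast},p_k,q_k)(v-u_k^{\ast})\geq0\quad\text{for all }v\in U_k,\ k<N,\quad\text{q.s.}
\]
\end{theorem}

\begin{proof}
Put $S_N(\omega)=\{Y_N(\omega)\}$. For $k=N-1,\ldots,0$ and $\omega\in\Omega_k$, let $S_k(\omega)$ be the set of $y\in\R^n$ for which some $\mu\in\cC_k$ and some Borel $g$ satisfy (\ref{one}) and
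\begin{equation}\label{cont}
g(w)\in S_{k+1}(\omega,w)\quad\text{for }\mu\text{-a.e. }w.
\end{equation}
Set $\Gamma_k=\{\omega:S_k(\omega)\neq\emptyset\}$.

\emph{Step 1: measurability.} Let $(\psi_i)$ be uniformly dense in $C_c(\R^d;\R^n)$. For $c\in\mathbb{N}^{\mathbb{N}}$, let $g_c(w)=\lim_i\psi_{c(i)}(w)$ where the limit exists, and $g_c(w)=0$ elsewhere. The map $(c,w)\mapsto g_c(w)$ is Borel. For each probability $\mu$, every Borel $g$ is a limit in measure of functions $\psi_i$, and so it equals some $g_c$ $\mu$-a.e.

The set of $(\omega,y,\mu,c)$ for which $\mu\in\cC_k$ and $(y,\mu,g_c)$ satisfies (\ref{one}) is Borel. If $S_{k+1}$ has an analytic graph, then (\ref{cont}) with $g=g_c$ is an analytic condition by (M1). Projecting, we find that $S_k$ has an analytic graph. By induction this holds for every $k$, and $\Gamma_k$ is analytic. By (M2), we can assign a pair $(\mu,c)$ satisfying (\ref{one}) and (\ref{cont}) to each $(\omega,y)$ with $y\in S_k(\omega)$, in a universally measurable way. We also fix a universally measurable $\bar y_k$ with $\bar y_k\in S_k$ on $\Gamma_k$ and $\bar y_k=0$ elsewhere.

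\emph{Step 2: construction.} We define $y_k$ forward in time so that $y_k\in S_k$ everywhere on $\Gamma_k$. Let $y_0=\bar y_0$. For $\omega\in\Gamma_k$, let $(\mu,c)$ be the pair assigned to $(\omega,y_k(\omega))$, and put
\[
\mu_k^{\ast}(\omega)=\mu,\qquad
y_{k+1}(\omega,w)=\begin{cases}g_c(w),&\text{if }g_c(w)\in S_{k+1}(\omega,w),\\ \bar y_{k+1}(\omega,w),&\text{otherwise.}\end{cases}
\]
For $\omega\notin\Gamma_k$, let $\mu_k^{\ast}(\omega)$ be a fixed law of $\cK$ and let $y_{k+1}(\omega,\cdot)=\bar y_{k+1}(\omega,\cdot)$. These maps are universally measurable, and $y_N=Y_N$. For $\omega\in\Gamma_k$, (\ref{cont}) shows that $y_{k+1}(\omega,w)=g_c(w)$ and $(\omega,w)\in\Gamma_{k+1}$ for $\mu$-a.e. $w$. So we have an adjoint system.

\emph{Step 3: polarity.} Let $u^{\ast}$ be optimal at time $j$ and let $R\in\cP$. By Theorem \ref{th-vi}, $\cM(j,R)$ has an extreme point $P$. Its transition laws $\mu_k$ satisfy (\ref{kappa}). The $P$-supermartingale $(\xi_k)_{k\geq j}$ has $E_P[\xi_N]=E_P[\xi_j]$, so it is a martingale.

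Let $\tilde y_k$ be a Borel version of $E_P[Y_k|\cF_k]$. We claim that $\tilde y_k\in S_k$ $P$-a.s. for $k\geq j$. This is clear for $k=N$. If it holds for $k+1$, then by (\ref{adj}), (\ref{proj}) and Fubini's theorem, the triple $(\tilde y_k(\omega),\mu_k(\omega),\tilde y_{k+1}(\omega,\cdot))$ satisfies (\ref{one}) and (\ref{cont}) for $P$-a.e. $\omega$. This proves the claim. Hence $R(\Gamma_j)=P(\Gamma_j)=1$. Since $R$ was arbitrary, the complement of $\Gamma_j$ is polar.
\end{proof}

\subsection{Sufficient condition}

The following is a conditional version of \cite[Theorem 4.8]{HJL}.

\begin{theorem}\label{th-suff}
Assume (H1)--(H3). Let $u^{\ast}\in\cU$ have an adjoint system in which the complement of $\Gamma_j$ is polar. Suppose that $\varphi$ is convex and that $H(k,\cdot,\cdot,p_k,q_k)$ is convex for $\omega\in\Gamma_k$, $j\leq k<N$. Then $u^{\ast}$ is optimal at time $j$.

In particular, let $b$ and $\sigma^l$ be affine and let $f$ and $\varphi$ be convex in $(x,u)$. Then $u^{\ast}$ is optimal at time $j$ if and only if $S_j\neq\emptyset$ q.s.
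\end{theorem}

\begin{proof}
Fix $R\in\cP$ and take $P$ from Lemma \ref{le-paste}. Let $u\in\cU(j)$ have state $X$, and put $\delta_k=X_k-X_k^{\ast}$. Then $\delta_j=0$, and $y_k^T\delta_k$ is $P$-integrable by (\ref{int}). For $j\leq k<N$, convexity and (\ref{one}) give
\begin{align*}
&E_P[y_{k+1}^T\delta_{k+1}|\cF_k]+f(k,X_k,u_k)-f(k,X_k^{\ast},u_k^{\ast})\\
&\qquad=H(k,X_k,u_k,p_k,q_k)-H(k,X_k^{\ast},u_k^{\ast},p_k,q_k)\geq y_k^T\delta_k.
\end{align*}
Also $\varphi(X_N)-\varphi(X_N^{\ast})\geq y_N^T\delta_N$. Summing gives $E_P[\xi^u-\xi^{\ast}|\cF_j]\geq0$. By Lemmas \ref{le-kernel} and \ref{le-paste},
\[
\hE[\xi^u|\cF_j]\geq E_P[\xi^u|\cF_j]\geq E_P[\xi^{\ast}|\cF_j]=\xi_j\quad R\text{-a.s.}
\]
Since $R$ is arbitrary, $u^{\ast}$ is optimal at time $j$. The last assertion follows by combining this with the proof of Theorem \ref{th-qs}.
\end{proof}

\section{Backward algorithm and examples}

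For a candidate $u^{\ast}\in\cU$, the proof of Theorem \ref{th-qs} gives the following procedure.

\noindent Step 1. Compute $\xi_k=\hE[\xi^{\ast}|\cF_k]$ for $k=N,\ldots,0$.

\noindent Step 2. Compute the sets $S_N,\ldots,S_0$ of attainable adjoint values from (\ref{one}) and (\ref{cont}). Only mixtures of at most $\kappa_k$ laws are used at time $k$.

\noindent Step 3. If $S_0=\emptyset$, then $u^{\ast}$ has no reference probability and is not optimal. Otherwise choose $y_0\in S_0$.

\noindent Step 4. For $k=0,\ldots,N-1$, select a pair $(\mu,g)$ that realizes $y_k$, as in the proof of Theorem \ref{th-qs}. Use $\mu$ as the transition law and put $y_{k+1}=g(W_{k+1})$.

The procedure is exact. If $\cM\neq\emptyset$, then Step 3 of that proof shows that $S_0\neq\emptyset$. If $S_0\neq\emptyset$, then the output belongs to $\cM$ by Lemma \ref{le-paste}. We make no claim about its numerical cost.

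The first example shows that $m+1$ cannot be lowered for atomless noise. Already for $m=1$, it shows that a reference probability cannot always be built from single laws of $\cK$.

\begin{example}\label{ex-gauss}
Let $d=1$, $n=m$, $U_k=\R^m$ and $F_\theta=N(0,\theta^2)$ for $\theta\in[1,2]$. Fix distinct $\theta_0,\ldots,\theta_m\in[1,2]$, and put
\[
t(\theta)=e^{-\theta^2},\qquad t_i=t(\theta_i),\qquad\bar\mu=\frac1{m+1}\sum_{i=0}^mF_{\theta_i}.
\]
The functions $\chi_l(w)=\cos(\sqrt{2l}\,w)$ satisfy $\int\chi_l\,dF_\theta=t(\theta)^l$. So some linear combination $\psi$ of $\chi_0,\ldots,\chi_{2m+2}$ has
\[
\int\psi\,dF_\theta=\prod_{i=0}^m(t(\theta)-t_i)^2.
\]
Let $g=(\chi_l-\int\chi_l\,d\bar\mu)_{l=1}^m$, and consider
\[
X_{k+1}=u_k,\qquad\xi^u=\sum_{k=1}^{N}\big(|X_k|^2+X_k^Tg(W_k)-\psi(W_k)\big).
\]
Conditions (H1)--(H3) hold and $J(0)=0$. Integration against $\bar\mu^{\otimes N}$ gives $J(u)\geq0$. So $u^{\ast}=0$ is optimal, and $G_k=g(W_{k+1})$.

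Under a reference probability, $\int\psi\,d\mu_k=0$ and $\int g\,d\mu_k=0$ a.s. By the first equation, any representation of $\mu_k$ as a mixture uses only $F_{\theta_0},\ldots,F_{\theta_m}$, say with weights $\lambda_i$. By the second, $\sum_i(\lambda_i-\frac1{m+1})t_i^l=0$ for $l=0,\ldots,m$. The Vandermonde matrix is invertible, so all weights equal $1/(m+1)$. Thus $\bar\mu^{\otimes N}$ is the only reference probability, and it needs $m+1$ volatilities at every step.
\end{example}

The next example explains why the backward pass must keep sets rather than single values.

\begin{example}\label{ex-forward}
Take the two laws of \cite[Example 5.1]{HJL}, namely $F_1=N(0,\mathrm{diag}(2,1))$ and $F_2=N(0,\mathrm{diag}(1,2))$. Let $N=2$, $n=m=1$, $U_k=\R$, $|c|\leq2$ and
\[
X_1=u_0,\qquad X_2=(1+X_1)W_2^1+(1-X_1)W_2^2,\qquad\xi^u=-cu_0+u_1^2+X_2^2.
\]
Then $J(u)=3+3u_0^2+2|u_0|-cu_0+\hE[u_1^2]$, and $u^{\ast}=0$ is optimal at both times. Every $P\in\cP$ is a worst case for $u^{\ast}$. Along $X^{\ast}$, every mixture forms a saddle point of the one-step Bellman problem together with $u_k^{\ast}$.

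If $\mu_1=\lambda F_1+(1-\lambda)F_2$, then $y_1=4\lambda-2$. So $S_1=[-2,2]$, and the condition at time $0$ is $E_P[y_1]=c$. This forces $\mu_1=F_1$ a.s. if $c=2$, and $\mu_1=F_2$ a.s. if $c=-2$, although the problem from time $1$ on does not involve $c$.
\end{example}

\begin{example}\label{ex-qs}
Let $N=2$, $n=m=d=1$, $b=\sigma=0$, $U_k=\R$ and $\cK=\{\delta_\theta:|\theta|\leq1\}$. Take $\xi^u=u_0^2+u_1^2-W_1^2$. An admissible control is optimal if and only if $u_0=0$ and $|u_1|\leq|W_1|$ q.s. At time $1$ we have $H_u=2u_1$, whatever the adjoint process is.

For $u^{\ast}=0$, all worst-case probabilities are carried by $\{W_1=0\}$, so the almost sure principle tests only this history. Theorem \ref{th-qs} shows that a control which is optimal at time $1$ has $u_1=0$ q.s. The optimal control $(0,W_1)$ shows that optimality at time $0$ alone does not imply the quasi-sure principle.
\end{example}

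Finally, we show that the inequalities (\ref{budget}) cannot be strengthened.

\begin{theorem}\label{th-sharp}
Let $n,m,N\geq1$, and let the positive integers $s_0,\ldots,s_{N-1}$ satisfy (\ref{budget}) in place of the $\nu_k$. There is a problem satisfying (H1)--(H3), with $d=n+m$, $U_k=\R^m$, finite $\cK$, linear dynamics and a convex quadratic cost with random coefficients, that has the following property. The control $u^{\ast}=0$ is optimal and has exactly one reference probability. On an event of positive probability, its $k$th transition law is, for every $k$, a mixture of $s_k$ laws of $\cK$ and of no fewer.

In particular, for each $k$ the bound $m+1+\min\{n,km\}$ is attained in some problem.
\end{theorem}

\begin{proof}
Put $a_k=s_k-1$, $\rho_0=0$ and $\rho_{k+1}=\min\{n,\rho_k+m-a_k\}$. By induction, $\rho_{k+1}$ is the smallest of the numbers
\[
n,\qquad\sum_{l=0}^k(m-a_l),\qquad n+\sum_{l=i}^k(m-a_l)\quad(1\leq i\leq k).
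\]
So $\rho_{k+1}\geq0$ by (\ref{budget}). Also $a_k+\rho_{k+1}\leq\rho_k+m\leq d$.

Let $e_0=0$, let $e_1,\ldots,e_d$ be the unit vectors of $\R^d$, and let $\cK=\{\delta_{e_0},\ldots,\delta_{e_d}\}$. Put $\Lambda_0=\Omega$ and $\Lambda_k=\{W_1=\cdots=W_k=0\}$. Let $P^\circ$ be the probability whose $k$th transition law is uniform on $\{e_0,\ldots,e_{a_k}\}$ on $\Lambda_k$, and is $\delta_{e_0}$ off $\Lambda_k$. Denote its support by $\Sigma$.

The state will store control coordinates until they are needed. Write
\[
z_k=(X_k^1,\ldots,X_k^{\rho_k},u_k^1,\ldots,u_k^m)\in\R^{\rho_k+m}.
\]
Let $X_0=0$, and define $X_{k+1}\in\R^n$ by
\begin{align*}
X_{k+1}={}&\Big(1-\sum_{l=1}^dW_{k+1}^l\Big)\big(z_k^{a_k+1},\ldots,z_k^{a_k+\rho_{k+1}},0,\ldots,0\big)^T\\
&+\sum_{l=1}^{a_k}W_{k+1}^l\big(z_k^l,0,\ldots,0\big)^T.
\end{align*}
Take the cost
\[
\xi^u=\sum_{k=0}^{N-1}\Big(|u_k|^2+I_{\Lambda_k\setminus\Lambda_{k+1}}X_{k+1}^1-\frac{I_{\Lambda_k}}{s_k}\sum_{l=1}^{a_k}z_k^l\Big)-I_{\Sigma^c}.
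\]
It has the form (\ref{cost}), with the term containing $X_{k+1}^1$ charged at time $k+1$. The noise takes finitely many values q.s., so (H1) holds. Conditions (H2) and (H3) are clear. Substituting the dynamics, we get q.s.
\[
\xi^u=\sum_{k=0}^{N-1}|u_k|^2+\Delta^u-I_{\Sigma^c},\qquad
\Delta^u=\sum_{k=0}^{N-1}I_{\Lambda_k}\sum_{l=1}^{a_k}z_k^l\Big(W_{k+1}^l-\frac1{s_k}\Big).
\]
Here $\Delta^u$ is linear in $u$, so it is the first variation at $u^{\ast}=0$. Since $E_{P^\circ}[\Delta^u]=0$, we have $J(u)\geq0=J(0)$. So $u^{\ast}=0$ is optimal, and $P^\circ\in\cM$ by (\ref{Nj}).

Let $P\in\cM$. Since $P$ is a worst case, $P(\Sigma)=1$. On $\Lambda_k$, the entries of $z_k$ are distinct scalar coordinates of $(u_0,\ldots,u_k)$, with indices that do not depend on $u$. The first $a_k$ of them are not passed on to $z_{k+1}$ on $\Lambda_{k+1}$. So each pair $(k,l)$ with $1\leq l\leq a_k$ has its own control coordinate, which enters no other term of $\Delta^u$. Set this coordinate equal to $\pm1$ and all others to $0$. Then (\ref{Nj}) gives
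\[
P(\Lambda_k\cap\{W_{k+1}=e_l\})=P(\Lambda_k)/s_k,\qquad1\leq l\leq a_k.
\]
Together with $P(\Sigma)=1$, this forces $P=P^\circ$. The event $\Lambda_N$ has probability $\prod_ks_k^{-1}>0$, and on it the $k$th transition law has exactly $s_k$ atoms.

For the last assertion, take $s_k=m+1+\min\{n,km\}$ and $s_l=1$ for $l\neq k$. This sequence satisfies (\ref{budget}).
\end{proof}

By Lemma \ref{le-paste}, Theorem \ref{th-sharp} and Example \ref{ex-gauss} also show that the numbers $\kappa_k$ in Theorem \ref{th-qs} cannot be lowered.

\noindent\textbf{Note on Lemma \ref{le-simp}.} The map $\pi_\mu$ used throughout the paper is the final one in that proof, obtained by minimizing $\int g_1\,d\pi,\int g_2\,d\pi,\ldots$ in turn, starting from the set $Z_0(\mu)$ of all probabilities representing $\mu$. The preliminary minimizer of $\Phi$ need not be an extreme point and is not used; the successive minimization alone proves the lemma as stated.

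\end{document}
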